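# Data Collection with Many Sinks: Polynomial Queues under Every Greedy Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Data Collection Process of Gillani, Bagchi and Vyavahare, packets follow a random walk to one sink and each node forwards one packet per round. We give every packet its own sink and let an adversary choose the arrivals and the order of service. The adversary cannot see future random steps and cannot idle a non-empty node. If every node has load at most $1-\delta$, the expected work waiting for any node, and hence its queue, is $O(t_{\rm hit}\log n/\delta^2)$ on every regular graph. A general undirected graph costs a further factor $(d_{\max}/d_{\min})^3$, and on directed graphs the bound remains polynomial in the hitting time $t_{\rm hit}$. For the lazy walk on every sufficiently large regular graph, and small $\delta$, an adversary can force work $\Omega(t_{\rm hit}/\delta^2)$. With constant arrival rates, the queue occupancies solve a Laplacian system with an arbitrary zero-sum right-hand side. This supplies the general model that Gillani, Bagchi and Vyavahare asked for.

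## 1 Introduction

Gillani, Bagchi and Vyavahare [8] studied a network in which each non-empty node sends one packet per round to a random neighbour, until the packet reaches a fixed sink. They observed that the stationary probabilities of non-empty queues solve a Laplacian system whose right-hand side has a single negative entry. Gillani and Bagchi [7] built a distributed solver on this and extended that algorithm to other right-hand sides. The closing question of [8] asks for a queueing model that itself captures all Laplacian systems.

We study the most direct candidate, in which different packets go to different sinks. The order of service now matters, and the monotonicity on which [8] relies is lost. Networks with several kinds of packets can be unstable although no node is overloaded [16]. In the adversarial model of [4], some natural greedy rules are unstable and others need exponentially long queues [2].

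The classical exception is the one-way ring, which is stable under every greedy rule [6, 17], with linear queue bounds [2]. The closest earlier result is due to Bradley [5, §6.2]. Using fluid limits, he proved stability under every greedy rule for a class of "convex" routings that includes the simple random walk on a regular graph. See also [18] for class-independent routing. We therefore do not claim qualitative stability as new, and our use of the largest workload follows this line of work. General performance bounds from Lyapunov functions appear in [3]. We know of no earlier bound for random-walk routing to many sinks that is polynomial in the graph and valid for every greedy rule.

We prove such a bound for every irreducible walk. For lazy walks on large regular graphs near full load, we determine the worst-case work up to a factor $\log n$. It is $t_{\rm hit}/\delta^2$, whereas a single queue has order $1/\delta$. Both bounds come from the Laplacian connection of [8], applied to each sample path. A packet is a unit charge at its position together with an opposite charge at its sink. The outstanding work is the potential of these charges, whatever the scheduler does.

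Section 2 states the results. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 treats ergodicity and Laplacian systems, and Section 6 discusses algorithms and open questions.

## 2 Main results

### 2.1 The model: data collection with many sinks

Let $P$ be an irreducible transition matrix on a set $V$ of $n\ge2$ nodes, with stationary distribution $\pi$. Put
$$t_{\rm hit}=\max_{u,v}E_u\tau_v,\qquad r=\pi_{\max}/\pi_{\min},$$
where $\tau_v$ is the hitting time of $v$. The network is *undirected* if $P(u,v)=w_{uv}/d_u$ for symmetric weights $w$, with loops allowed. In that case $r=d_{\max}/d_{\min}$. It is *regular* if also $r=1$, that is, if $P$ is symmetric.

A packet has type $(u,z)$ if it is at $u$ and its sink is $z$. In each round $t=0,1,\dots$ two things happen.

1. Every non-empty node $u$ transmits one packet to a node drawn independently from $P(u,\cdot)$. A packet that is transmitted to its sink leaves.
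2. New packets are born. A packet born at its own sink makes a round trip.

A *greedy scheduler* is any rule for choosing the transmitted packets. It may use the whole past, the sinks and private randomness, but not the outcomes of future draws.

Let $h_{u,z}(v)$ be the expected number of times that $v$ will transmit a packet now of type $(u,z)$. The *work* $W_t(v)$ is the sum of $h_{u,z}(v)$ over the packets present at time $t$. The queue length satisfies $Q_t(v)\le W_t(v)$.

Before round $t$, an adversary who knows the past lists finitely many triples $(s_i,z_i,\lambda_i)$. For each triple, independently, a packet of type $(s_i,z_i)$ is born with probability $\lambda_i$. The *load* of the round is $\eta_t=\sum_i\lambda_ih_{s_i,z_i}$. For $\sigma\ge0$ and $0<\delta\le1$, the arrivals are *$(\sigma,\delta)$-bounded* if
$$\sum_{t=t_0}^{t_0+k-1}\eta_t(v)\le(1-\delta)k+\sigma\qquad\text{for all }v,\ t_0,\ k.$$
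This is the condition of [4], applied to expected routes. The network starts empty. We write $C,c$ for positive absolute constants.

### 2.2 Every greedy scheduler keeps the queues polynomial

**Theorem 1.** *For $(\sigma,\delta)$-bounded arrivals, every greedy scheduler, and all $t,x\ge0$,*
$$\Pr\Big[\max_vW_t(v)>C\,B\,(1+x)\Big]\le e^{-x},$$
*where*
$$B=t_{\rm hit}\Big(\frac{r^3\log n}{\delta^2}+\frac{r^2\sigma}{\delta}\Big)\ \text{ if the network is undirected,}\qquad B=\frac{t_{\rm hit}^6\log n}{\delta^2}+\frac{t_{\rm hit}^3\,\sigma}{\delta}\ \text{ in general.}$$

No packet starves, even under last-in-first-out service.

**Corollary 1.** *In the setting of Theorem 1, fix $t$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, all packets born in round $t$ are delivered within a number of rounds bounded by an absolute polynomial in $t_{\rm hit}$, $1/\delta$, $\sigma$ and $\log(1/\varepsilon)$.*

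### 2.3 A matching lower bound

**Theorem 2.** *There are absolute constants $c,n_0$ with the following property. Let $P$ be symmetric with non-negative eigenvalues, for example the lazy walk on a regular graph, and let $n\ge n_0$. For every $\delta$ below a threshold depending on $P$, there are $(0,\delta)$-bounded arrivals and a greedy scheduler such that*
$$\sup_tE\max_vW_t(v)\ge c\,\frac{t_{\rm hit}}{\delta^2},\qquad \sup_tE\sum_vQ_t(v)\ge c\,\frac{n}{\delta^2}.$$
*The arrivals are round-trip packets whose sink alternates periodically between two nodes.*

### 2.4 The critical rate and general Laplacian systems

Fix a non-zero demand matrix $F\ge0$. In every round, let a packet of type $(s,z)$ be born with probability $\beta F(s,z)\le1$. Put
$$J(v)=\sum_zF(v,z)-\sum_sF(s,v),\qquad \eta=\beta\sum_{s,z}F(s,z)h_{s,z},\qquad \beta^*=\frac{\beta}{\max_v\eta(v)}.$$
Every non-zero $J$ with zero sum arises in this way: take $F(s,z)=J^+(s)J^-(z)/\|J^+\|_1$. Expected loads for all-pairs random-walk traffic, without a capacity limit, were studied in [14].

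Call a scheduler *regenerative* if its rule restarts whenever the network is empty. Examples are the random choice of [8], first-in-first-out and fixed priorities. The process is then *ergodic* if the mean return time to the empty state is finite.

**Theorem 3.** *The load satisfies $\eta^T(I-P)=\beta J^T$. On an undirected network, $x(v)=\eta(v)/d_v$ therefore solves $Lx=\beta J$, where $L$ is the graph Laplacian.*

1. *Let $\beta=(1-\delta)\beta^*$ with $0<\delta<1$, and let $\hat\eta_T(v)$ be the fraction of the first $T$ rounds in which $v$ is non-empty. For every greedy scheduler, with $B$ as in Theorem 1 for $\sigma=0$,*
$$E|\hat\eta_T(v)-\eta(v)|\le \frac{CB}{T}+2\sqrt{\frac{t_{\rm hit}\,\pi_{\max}\,\eta(v)}{T}}.$$
2. *Under a regenerative greedy scheduler, the process is ergodic if and only if $\beta<\beta^*$. In that case it converges in distribution and $\Pr[Q_t(v)>0]\to\eta(v)$.*

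## 3 Bounding the work

### 3.1 Work as a potential

Write
$$H=t_{\rm hit},\qquad p=\pi/\pi_{\max},\qquad g=2H\pi_{\max},\qquad \Lambda=\log(2n).$$
Vectors are multiplied and divided coordinatewise, and $e_v$ is the indicator of $v$. Let $P^*$ be the time reversal of $P$, and let $\Delta=I-P^*$.

We use three standard facts [1, Ch. 2]:

- The mean return time to $v$ is $1/\pi_v$, so $1/\pi_v\le1+H\le2H$.
- A walk stopped at a return to its starting point visits $v$, on average, $\pi_v$ times its mean duration.
- $P$ and $P^*$ have the same commute times.

Completing a packet's path to a closed walk gives $h_{u,z}(v)\le2H\pi_v$. Hence
$$0\le h_{u,z}/p\le g,\qquad 1\le 1/p\le r\le g\le 2H,\qquad n\le 2H.\tag{1}$$
The function $\varphi_z(v)=E^*_v\tau_z$ satisfies
$$0\le\varphi_z\le2H,\qquad \Delta\varphi_z=1-e_z/\pi_z.\tag{2}$$
Counting a packet's entries into $v$ gives $h_{u,z}(v)+e_z(v)=e_u(v)+\sum_wh_{u,z}(w)P(w,v)$. Equivalently,
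$$p\,\Delta(h_{u,z}/p)=e_u-e_z.\tag{3}$$

Put $y_t=W_t/p$ and $Y_t=\max_vy_t(v)$, so that $W_t\le Y_t$. Let $N_t(v)$ count the packets whose sink is $v$. Summing (3) over packets gives
$$p\,\Delta y_t=Q_t-N_t.\tag{4}$$

Let $I_t$ be the indicator of the empty nodes. A transmission by $u$ lowers the expected work by $e_u$, whichever packet is sent. Therefore
$$y_{t+1}=y_t+(\eta_t-1+I_t)/p+\xi_{t+1}.\tag{5}$$
The noise $\xi_{t+1}$ is a sum of centred terms, one for each transmission and one for each possible birth. These terms are independent given the past and the choices made in the round.

### 3.2 A comparison lemma

Consider a block of $T$ rounds, renumbered to start at time $0$ from an arbitrary state. A *barrier* consists of a number $a\ge0$ and vectors $U^z_t$, for $z\in V$ and $0\le t\le T$, such that
$$U^z_0\ge0,\qquad U^z_{t+1}-U^z_t\ge\xi_{t+1},\qquad p\,\Delta U^z_t\ge-a\,e_z.$$
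It may depend on everything that happens in the block.

Let $M'_t$ be the sum, up to time $t$, of the noise terms that belong to packets born in the block. Put
$$U^*=\max_{z,t}\|U^z_t\|_\infty,\qquad \Xi=U^*+ga+\max_{t\le T}\|M'_t\|_\infty,\qquad\kappa=r(1+\sigma).$$

**Lemma 1.** *Let $m$ be the number of packets that are present throughout the block. If $m\ge a+\kappa/\pi_{\max}$, then $Y_T\le Y_0-\delta T+3\kappa H+U^*$. In all cases,*
$$Y_T\le\max\{Y_0-\delta T,\ rT\}+3\kappa H+\Xi.\tag{6}$$

*Proof.* Suppose first that $m\ge a+\kappa/\pi_{\max}$. Let $\nu(z)$ count the packets among these $m$ whose sink is $z$. Then $N_t\ge\nu$ throughout the block. We average the barriers over these sinks:
$$\Psi_t=\sum_z\frac{\nu(z)}m\,(U^z_t+\kappa\varphi_z).$$
By (2),
$$\Delta\Psi_t\ \ge\ \kappa-\frac{a+\kappa/\pi_{\max}}{m}\cdot\frac\nu p\ \ge\ \kappa-\frac{\nu}{p}.$$

To absorb bursts, define $b_0=0$ and $b_{t+1}=(b_t+\eta_t-1+\delta)^+$. Boundedness of the arrivals gives $0\le b_t\le\sigma$. Set
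$$Z_t=y_t-b_t/p+\delta t-\Psi_t.$$
By (5), $Z_{t+1}-Z_t\le rI_t$. So $Z$ does not increase at a non-empty node. At an empty node $v$, (4) gives
$$\Delta Z_t(v)\le-\frac{\nu(v)}{p_v}+r\sigma-\kappa+\frac{\nu(v)}{p_v}=-r.$$
Thus $Z_t(v)\le P^*Z_t(v)-r\le\max Z_t-r$, and so $Z_{t+1}(v)\le\max Z_t$.

It follows that $\max Z_T\le\max Z_0\le Y_0$. Therefore $Y_T\le Y_0-\delta T+r\sigma+U^*+2\kappa H$, which proves the first claim.

Now suppose that $m<a+\kappa/\pi_{\max}$. By (1), the surviving old packets contribute at most $gm\le ga+2\kappa H$ to $y_T$. The packets born in the block contribute at most $r(T+\sigma)+\|M'_T\|_\infty$. This proves (6). ∎

### 3.3 Constructing barriers

The next estimate is Pinelis's martingale inequality [15]. We include the proof because we need to allow a contraction between steps.

**Lemma 2.** *In a Euclidean space, let $X_0=0$ and $\|X_{t+1}\|\le\|X_t+\sum_id_{t,i}\|$. Suppose that, given the past, the $d_{t,i}$ are independent and centred, with $\|d_{t,i}\|\le1/(2\theta)$. Suppose also that their conditional second moments, summed over all $i$ and $t<T$, are at most $\mathcal V$. Then*
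$$\Pr\Big[\max_{t\le T}\|X_t\|\ge x\Big]\le2e^{\theta^2\mathcal V-\theta x}.$$

*Proof.* For $f(s)=\cosh(\theta\|X+sd\|)$, the inequality $\sinh u\le u\cosh u$ gives $f''\le\theta^2\|d\|^2f$. On $[0,1]$ we also have $f\le e^{1/2}f(0)$. Taylor's formula then yields
$$E\cosh(\theta\|X+d\|)\le\cosh(\theta\|X\|)\,e^{\theta^2E\|d\|^2}.$$
Apply this to one term at a time, and use the maximal inequality for non-negative supermartingales. ∎

Take $\theta=\sqrt{\Lambda/\mathcal V}$ and apply a union bound. If every term satisfies $4\Lambda\|d\|^2\le\mathcal V$, then for any $2n$ such processes
$$\Pr\big[\text{some }\|X_t\|>3\sqrt{\mathcal V\Lambda}\,(1+x)\big]\le e^{-x}.\tag{7}$$

**Lemma 3.** *If $T\ge\max\{\sigma,14H\Lambda\}$, there is a barrier such that, conditionally on the past,*
$$\Pr\big[\Xi>\omega\sqrt{T\Lambda}\,(1+x)\big]\le e^{-x}\qquad(x\ge0).$$
*Here $\omega=63\,r\sqrt H$ for undirected networks, and $\omega=120H^{5/2}$ in general.*

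*Proof. Undirected networks.* Now $P^*=P$, and $p\Delta$ is the Laplacian for the conductances $p_uP(u,w)$. Let $\mathcal E(f)=\langle f,p\Delta f\rangle$ be its energy, and let $R(u,w)$ be the effective resistance.

We use two classical results [13]. The commute time between $u$ and $w$ equals $R(u,w)/\pi_{\max}$, so $R(u,w)\le g$. Foster's theorem states that $\sum_{u,w}p_uP(u,w)R(u,w)=2(n-1)$.

For each $z$, define the positive definite matrix $A_z$ and its norm by
$$A_zf=p\Delta f+\frac{f(z)}g\,e_z,\qquad\|f\|_z^2=\langle f,A_zf\rangle=\mathcal E(f)+\frac{f(z)^2}g.$$
Since $|f(v)-f(z)|^2\le R(v,z)\mathcal E(f)$, we have $\|f\|_\infty\le\sqrt{2g}\,\|f\|_z$.

Let $\Pi_z$ be the projection, in this norm, onto the cone $\{f:A_zf\ge0\}$. It does not increase the norm. Moreover, $\Pi_zf-f$ has non-negative inner product with every element of the cone. Testing against $A_z^{-1}e_v$ shows that $\Pi_zf\ge f$. Hence
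$$U^z_0=0,\qquad U^z_{t+1}=\Pi_z(U^z_t+\xi_{t+1}),\qquad a=U^*/g$$
defines a barrier. It is a discrete form of the reflection map of [10].

We next bound the noise. Suppose a packet with sink $k$ moves from $u$ to $w$, changing $y$ by $\zeta$. By (3), $p\Delta\zeta=e_w-e_u$, also when $w=k$. So $\zeta$ is the voltage of a unit current, and its energy and oscillation both equal $R(u,w)$. Also $\zeta(k)\in\{0,-1/p_k\}$. Thus
$$\|\zeta\|_z^2\le R(u,w)+\frac{(R(u,w)+r)^2}g\le3R(u,w)+2r\le5g.$$
By Foster's theorem, the second moments of all transmissions in one round sum to at most $8rn$.

A birth of type $(s,k)$ changes $y$ by $\zeta=h_{s,k}/p$. This vector is largest at $s$, and $\mathcal E(\zeta)\le\zeta(s)$. So
$$\|\zeta\|_z^2\le2\zeta(s)\le\min\{2g,\ 2r\,h_{s,k}(s)\}.$$
Over the block, births therefore contribute at most $2rn(T+\sigma)\le4rnT$ to the second moments.

We may take $\mathcal V=12rnT$, and each centred term has squared norm at most $20g$. Since $g\le2Hr/n$, the condition for (7) holds. Apply (7) to the $n$ processes $U^z$, and to $M'$ in any one of the norms. With probability at least $1-e^{-x}$,
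$$\Xi\le3\sqrt{2g}\cdot3\sqrt{12rnT\Lambda}\,(1+x)\le63\,r\sqrt{HT\Lambda}\,(1+x).$$

*General networks.* Let $M_t=\xi_1+\dots+\xi_t$, and let $\mu$ be the largest of $\|M_t\|_\infty$ and $\|M'_t\|_\infty$ over the block. By (2),
$$U^z_t=M_t+2\mu\varphi_z,\qquad a=2\mu/\pi_{\max}$$
is a barrier, and $\Xi\le10H\mu$.

By (1), each coordinate of each noise term has absolute value at most $g$. In one coordinate the second moments sum to at most
$$ng^2T+gr(T+\sigma)\le2ng^2T.\tag{8}$$
Apply (7) to the $2n$ coordinates of $M$ and $M'$, and use $n,g\le2H$. ∎

### 3.4 Proofs of the upper bounds

*Proof of Theorem 1.* We use an exponential drift argument in the style of Hajek [9]. Choose
$$T=\Big\lceil\frac{256\,\omega^2\Lambda}{\delta^2}+\frac{24\kappa H}\delta\Big\rceil,\qquad s=\frac{\delta T}8.$$
Then $3\kappa H\le s$ and $\omega\sqrt{T\Lambda}\le s/2$. Lemma 3 gives
$$E\,e^{(3\kappa H+\Xi)/s}\le2e^{3/2}\le e^3.$$
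By (6), every block satisfies
$$E\big[e^{Y_T/s}\mid\text{past}\big]\le e^{-5}e^{Y_0/s}+e^{3+rT/s}.$$

At any time $t_0\le T$ after the empty start, all packets are new, so $Y_{t_0}\le rT+3\kappa H+\Xi$. Induction over blocks now gives $Ee^{Y_t/s}\le e^{4+rT/s}$ for every $t$. Hence
$$\Pr[Y_t>rT+s(4+x)]\le e^{-x}.$$
In both cases of Lemma 3 we have $rT\le CB$, which completes the proof. ∎

*Proof of Corollary 1.* Suppose $v$ is non-empty for $k\ge3\sigma/\delta$ consecutive rounds, starting at time $t_0$. By (5),
$$0\le W_{t_0+k}(v)\le W_{t_0}(v)-\tfrac23\delta k+p_v\sum_{i=1}^k\xi_{t_0+i}(v).$$
So either $W_{t_0}(v)$ or the noise sum is at least $\delta k/3$. Use Theorem 1 for the first possibility. For the second, use Lemma 2 with (8) and $\theta=\delta/(12ng^2)$. The total probability is at most $Ce^{-k/k_0}$, where $k_0$ is polynomial in $H$, $1/\delta$ and $\sigma$.

The expected number of births in round $t$ is at most $n(1+\sigma)$. Each packet needs more than $j$ steps with probability at most $Ce^{-cj/H}$. A packet that needs at most $j$ steps, and is undelivered after $jk$ rounds, has kept some node non-empty for $k$ consecutive rounds. A union bound over nodes and starting times bounds the failure probability by
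$$Cn(1+\sigma)e^{-cj/H}+Cnjk\,e^{-k/k_0}.$$
This is at most $\varepsilon$ for polynomially large $j$ and $k$. ∎

## 4 The lower bound

While all packets share one sink, routing noise fills the other queues and some nodes stand idle. Moving the sink lets the adversary cause this loss again. Noise-driven idling of this kind is familiar from Harrison and Williams [11]. The use of a quadratic potential to count empty queues appears in Los and Sauerwald [12].

*Proof of Theorem 2.* Here $p=1$, $y=W$ and $\Delta=I-P$. Throughout, $o(1)$ refers to $\delta\to0$ with $P$ fixed.

**The strategy.** Let $R$ be the largest effective resistance. Then $nR$ is the largest commute time, so $nR\ge H$. Choose $z,z'$ at resistance $R$, named so that $E_{z'}\tau_z\ge nR/2$. Put
$$T=\lfloor10^{-8}nR/\delta^2\rfloor,\qquad \ell=\sqrt{nRT}/100,\qquad\varepsilon=1/200.$$

Use phases of $2T$ rounds, belonging alternately to $z$ and $z'$. In each round of a node's phase, a round-trip packet is born at that node with probability $1-\delta$. Packets with the other sink have priority everywhere.

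A round-trip packet has work $1$ at every node. So the arrivals are $(0,\delta)$-bounded, and
$$W_{t+1}=W_t-\delta+I_t+\xi_{t+1}.\tag{9}$$
Assume, for a contradiction, that $EY_t\le\varepsilon T$ for all $t$.

**Old packets leave in the first half of a phase.** During a phase, the packets with priority form a greedy system of their own. It has no arrivals, so it is $(0,1)$-bounded. With probability at least $1-4\varepsilon$, its initial work is at most $T/4$ at every node.

Apply Lemmas 1 and 3 to this system over $\lfloor T/2\rfloor$ rounds. Both $U^*$ and $a$ are $O(\sqrt T)$ in probability. So, with probability $1-o(1)$, the first conclusion of Lemma 1 would make the work negative. Its hypothesis must then fail, and only $O(\sqrt T)$ of these packets survive.

The survivors need $O(\sqrt T)$ further transmissions in expectation, and at least one occurs in each round. Thus all are gone by the middle of the phase with probability at least $1-4\varepsilon-o(1)$.

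Fix a phase of $z$ and renumber its times as $0,\dots,2T$. Let $\mathcal G$ be the event that all packets have sink $z'$ at time $0$ and all have sink $z$ at time $T$. We have shown that $\Pr[\mathcal G]\ge1-8\varepsilon-o(1)$.

Put $\Gamma_t=W_t(z')-W_t(z)$. Each $h_{u,z'}$ is smallest at $z'$, so $\Gamma_0\le0$ on $\mathcal G$.

**An energy controlled by $\Gamma_t$.** Let $\gamma=h_{z',z}$. Then $0\le\gamma\le R$ and $\sum_u\gamma(u)=E_{z'}\tau_z\ge nR/2$. Hence the set
$$A=\{u:\gamma(u)\ge R/4\}$$
has at least $n/3$ elements. It contains $z'$ and not $z$.

Let $\Pi f$ agree with $f$ on $A\cup\{z\}$ and be harmonic elsewhere. Modulo constants, $\Pi$ is an $\mathcal E$-orthogonal projection of rank $|A|$. Define
$$\Phi_t=\mathcal E(\Pi W_t),\qquad q_t=\Delta\Pi W_t,\qquad \bar q_t=\sum_{u\in A}q_t(u)=-q_t(z).$$

On $\mathcal G$, for $T\le t\le2T$, equation (4) shows that $W_t$ is superharmonic away from $z$. Therefore $\Pi W_t\le W_t$, and $q_t\ge0$ on $A$. Also
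$$\Pi W_t-W_t(z)=\sum_{u\in A}q_t(u)h_{u,z}.$$
Since $h_{u,z}(z')=\gamma(u)$ and $h_{u,z}\le R$, we obtain
$$\Gamma_t\ge R\,\bar q_t/4,\qquad\Phi_t\le R\,\bar q_t^{\,2}\le16\,\Gamma_t^2/R.\tag{10}$$

Let $f_1,\dots,f_{|A|}$ be an $\mathcal E$-orthonormal basis of the range of $\Pi$. A move from $u$ to $w$ changes $\mathcal E(f_i,W)$ by $f_i(w)-f_i(u)$, and births do not change it. Put $c_u=\sum_i\operatorname{Var}_{P(u,\cdot)}f_i$. Because the eigenvalues of $P$ are non-negative,
$$\sum_uc_u=\sum_i\langle f_i,(I-P^2)f_i\rangle\ge\sum_i\mathcal E(f_i)=|A|\ge n/3.$$
Expand the energy using (9). The cross term is $2\langle q_t,I_t\rangle\ge-2\bar q_tI_t(z)$. So, on $\mathcal G$ and for $T\le t<2T$,
$$E[\Phi_{t+1}-\Phi_t\mid\text{past}]\ge\sum_uc_u(1-I_t(u))-2\bar q_tI_t(z).\tag{11}$$

**One of $z,z'$ is often empty.** Let $\rho$ be the first time $t\in[T,2T]$ at which either $\Gamma_t\ge\ell$, or $z$ has been empty in at least $\ell$ rounds since time $T$. Set $\rho=2T$ if there is no such time.

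The increments of $\Gamma_t$ are bounded and $\ell\to\infty$, so $\Gamma_\rho\le2\ell$ whenever $\rho>T$. Optional stopping in (11), together with (10), gives
$$E\Big[1_{\mathcal G}\sum_{t=T}^{\rho-1}\sum_uc_u(1-I_t(u))\Big]\le\frac{64\ell^2}R+\frac{16\ell^2}R.$$
By (9) and our assumption, each node is empty in at most $(\varepsilon+\delta)T$ of the rounds in $[T,2T)$, in expectation. Consequently
$$\Pr[\mathcal G,\ \rho=2T]\le\varepsilon+\delta+\frac{240\,\ell^2}{nRT}=\varepsilon+\delta+0.024.$$
For small $\delta$, then, with probability at least $0.9$ the event $\mathcal G$ holds and $\rho<2T$. On this event, either $z$ is empty in at least $\ell$ rounds, or $\Gamma_\rho-\Gamma_0\ge\ell$.

By (9), $\Gamma_t-\Gamma_0$ equals the number of empty rounds at $z'$, minus the number at $z$, plus a martingale. A move from $u$ to $w$ changes $\Gamma$ by $\gamma(w)-\gamma(u)$. So the martingale has conditional variance at most $\langle\gamma,(I-P^2)\gamma\rangle\le2\mathcal E(\gamma)=2R$ per round.

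By Kolmogorov's inequality, the martingale reaches $\ell/2$ during the phase with probability at most $16RT/\ell^2=16\cdot10^4/n$. This is at most $0.1$ for $n\ge n_0$. Hence the expected number of empty rounds at $z$ and $z'$ together is at least $0.4\,\ell$ in each phase of $z$.

**Conclusion.** By (9), over each cycle of $4T$ rounds, $E[W(z)+W(z')]$ increases by at least
$$0.4\,\ell-8\delta T\ge0.4\,\ell-0.08\,\ell>0.$$
It therefore grows without bound, contrary to our assumption. So $\sup_tEY_t>\varepsilon T\ge cH/\delta^2$.

Each packet contributes at most $g=2H/n$ to $Y_t$. This gives the bound on the number of packets. ∎

## 5 Ergodicity and Laplacian systems

*Proof of Theorem 3.* Multiplying (3) by $\beta F(u,z)$ and summing gives $\eta^T(I-P)=\beta J^T$. Summing (5) from the empty start gives
$$T\hat\eta_T(v)+W_T(v)=T\eta(v)+p_vM_T(v),\qquad M_T=\xi_1+\dots+\xi_T.\tag{12}$$

*Part 1.* Sample each packet's whole walk at its birth, hidden from the scheduler. Let $S$ be the total number of visits to $v$ before delivery, over all packets born before time $T$. The left side of (12) is the conditional expectation of $S$ given the history up to time $T$.

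By the Markov property and (1), the number $K$ of such visits by one packet satisfies $EK^2\le2g\,EK$. Births and walks are independent, so
$$E\big(p_vM_T(v)\big)^2\le\operatorname{Var}S\le2g\,\eta(v)T.$$
Theorem 1 gives $EW_T(v)\le CB$. Substituting both bounds into (12) proves Part 1.

*Part 2.* The times at which the network is empty form a renewal process. Let $\beta<\beta^*$. Every birth probability is then below $1$, so a round has no births with some probability $p_0>0$. In particular, the renewal process is aperiodic.

By Theorem 1, there is an integer $k$ such that $\Pr[\sum_vW_t(v)\le k]\ge1/2$ for all $t$. From such a state, suppose that no packet is born for $2k$ rounds. At least one transmission occurs in each round until the network is empty. By Markov's inequality, it empties within these rounds with probability at least $1/2$.

So the network is empty at time $t+2k$ with probability at least $p_0^{2k}/4$, for every $t$. The mean return time is therefore finite, and the renewal theorem gives convergence in distribution. Part 1 identifies the limit of $\Pr[Q_t(v)>0]$ as $\eta(v)$.

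Now let $\beta\ge\beta^*$, and choose $v$ with $\eta(v)\ge1$. The martingale in (12) has bounded increments, so it is $o(T)$ almost surely. At times $T$ when the network is empty, (12) then gives $\hat\eta_T(v)\ge1-o(1)$. If the mean return time were finite, the network would be empty for a positive fraction of all rounds, which is a contradiction. ∎

## 6 Algorithmic consequences and open directions

Theorem 3 lets each node estimate its coordinate of a general Laplacian system by counting the rounds in which it is busy. On a regular graph at half the critical rate, expected additive error $\varepsilon$ in $\eta(v)$ takes
$$O\Big(\frac{t_{\rm hit}\log n}{\varepsilon}+\frac{t_{\rm hit}}{n\varepsilon^2}\Big)$$
rounds, whatever greedy rule the nodes use. The sources must know which sinks to address, and the error is measured on the scale of the largest load. We do not claim that this competes with general-purpose Laplacian solvers.

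Three questions remain:

1. Theorems 1 and 2 differ by a factor $\log n$. We also do not know the correct dependence on $r$, or the correct power of $t_{\rm hit}$ for directed networks.
2. The lower bound uses time-varying arrivals and a hostile scheduler. The random choice of [8] with constant rates may achieve order $t_{\rm hit}/\delta$.
3. Our proofs need the scheduler to be ignorant of future steps. They do not cover rules that inspect a route sampled in advance.
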